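# How many clusters can placebo inference use? Lower bounds for regressions with cluster-specific slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how fast the number of clusters $q$ can grow relative to the cluster size $m$ in inference on a cluster-level treatment. The model is a linear regression with cluster-specific slopes, weak dependence within clusters, and errors that have mean zero given a unit's own covariates. The placebo test of Hagemann (2018) with least squares estimates is valid for $q=o(m)$, but the weaker condition $q=o(m^2)$ stated there does not suffice. My main result is that no other test closes this gap. Suppose that $q=o(m^2)$ and that clusters consist of independent but unobserved groups of at most three units. Then every uniformly valid test has asymptotically trivial power against some effects of order $1/m$. Suppose instead that units have known positions on a $d$-dimensional cube, dependence decays like distance to the power $-ad$, and enough moments exist. Then the smallest uniformly detectable effect has order $(qm)^{-1/2}+m^{-a}$. A placebo test with split-sample estimates keeps the usual local power if $q=o(m^{2a-1})$, and no test does so beyond that range.

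## 1. Introduction

When treatment is assigned to entire clusters, it is convenient to estimate a model in each cluster separately and then compare the treated and untreated estimates. Covariate effects can then differ freely across clusters, and the researcher need not know which members of a cluster depend on one another. Hagemann (2018) shows that a permutation test applied to such estimates, the placebo test, is asymptotically valid if their remainder terms are negligible in the aggregate. This restricts the number of clusters $q$ relative to the cluster size $m$. For least squares with weakly dependent data, his Example 4.2 gives the restriction $q=o(m^2)$. In this paper, I ask what the weakest possible restriction is when any test may be used.

The answer depends on what is known about the inside of a cluster. If the positions of the units are unknown, as Hagemann allows, the restriction is $q=o(m)$. Least squares has a bias of order $1/m$, and I show that no procedure can remove it uniformly. Long-range dependence is not needed for this. Suppose clusters consist of independent households of at most $K$ people and household identifiers are missing. Then effects of order $1/m$ cannot be detected uniformly as long as $q=o(m^{K-1})$. The reason is that weak dependence within households can imitate small differences between clusters, and the two explanations imply different intercepts.

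If positions are known, distant units can be used to reduce the bias, but only up to a point. When dependence on a $d$-dimensional lattice decays like distance to the power $-ad$, effects of order $m^{-a}$ cannot be detected uniformly with any number of clusters. Given enough moments, a placebo test attains the resulting boundary $q=o(m^{2a-1})$ without loss of local power.

That averaging cluster-level estimates fails when $q$ is proportional to $m$ is an instance of the incidental parameter problem (Neyman and Scott, 1948; Nickell, 1981; Hsiao, Pesaran, and Tahmiscioglu, 1999). Hahn and Newey (2004), Hahn and Kuersteiner (2011), Dhaene and Jochmans (2015), and Bonhomme, Jochmans, and Weidner (2024) extend the range with corrections that use independence or a known time order. Mikusheva, Sølvsten, and Jing (2025) correct least squares in clustered data using knowledge of the pairs of units for which exogeneity holds. These papers analyze particular estimators.

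The closest negative results I know are those of Chamberlain (2022), on identification in fixed-length panels with feedback, and Kojevnikov and Song (2023), on inference with few large clusters. I am not aware of earlier rate-sharp lower bounds on bias correction under weak dependence. The confounding of dependence with heterogeneity is an old theme (Feller, 1943; Bartlett, 1964). My proof for unknown positions combines it with moment matching (e.g., Lepski, Nemirovski, and Spokoiny, 1999) and a $\chi^2$ bound for randomly permuted data, a type of problem also studied by Han and Niles-Weed (2024).

Section 2 introduces the model and finds the range of the least squares placebo test. Section 3 presents the lower bounds, Section 4 attains them, and Section 5 concludes. Auxiliary results and all proofs are in the appendices. References to Hagemann (2018) are to the arXiv version of March 2018.

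Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, or the size of a set. I write $\|\cdot\|_p$ for the $L_p$ norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1/2)$. Constants hidden by $\lesssim$ and $\asymp$ depend only on quantities that are held fixed. Limits are taken as $q,m\to\infty$, and $n=qm$.

## 2. Placebo inference with many clusters

This section describes the model and shows where the least squares placebo test stops being valid.

There are $q_1$ treated clusters, with $D_k=1$, and $q_0=q-q_1$ untreated clusters, with $D_k=0$. I assume $q_1/q\to\lambda\in(0,1)$. Each cluster has $m$ units, and
$$
Y_{i,k}=\theta_0+\beta D_k+\eta_k'X_{i,k}+U_{i,k},\qquad \mathrm E(U_{i,k}\mid X_{i,k})=0. \tag{2.1}
$$
The number of covariates is fixed and at least one. The problem is to test $\beta=0$ against $\beta>0$. Write
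$$
\tilde X_{i,k}=(1,X_{i,k}')',\qquad \Sigma_k=\mathrm E\tilde X_{i,k}\tilde X_{i,k}',\qquad \gamma_k=(\theta_0+\beta D_k,\eta_k')'.
$$

As in Hagemann (2018, Section 4), the vectors $(X_{i,k}',U_{i,k})'$ are the values, at $m$ distinct and possibly unknown coordinates, of a stationary field
$$
\xi_{s,k}=\xi_k(\varepsilon_{s-h,k}:h\in\mathbb Z^d),\qquad s\in\mathbb Z^d .
$$
The inputs $\varepsilon_{s,k}$ are iid over $s$ and $k$. Let $\xi^*_{s,k}$ be the value obtained when $\varepsilon_{0,k}$ is replaced by an independent copy, and put $\delta_k(s)=\|\xi_{s,k}-\xi^*_{s,k}\|_p$.

**Assumption 2.1.** For fixed $p>4$ and $M<\infty$, and for every $k$: (i) $\|\xi_{0,k}\|_p\le M$ and $\sum_s\delta_k(s)\le M$, (ii) the eigenvalues of $\Sigma_k$ are at least $1/M$, and (iii) $|\gamma_k|\le M$.

Let $\mathcal P$ be the class of all such models, including all choices of coordinates. Models may change with $n$. A test is a measurable function of the observed data with values in $[0,1]$.

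For a vector of cluster-level estimates, let $T$ be the treated mean minus the untreated mean. Let $\hat S^2=\hat\sigma_1^2/q_1+\hat\sigma_0^2/q_0$, where $\hat\sigma_1^2$ and $\hat\sigma_0^2$ are the sample variances in the two arms. The *placebo test* rejects if $T/\hat S$ exceeds the $1-\alpha$ quantile of its values over all reassignments of the treatment labels. The least squares version uses the intercepts $\hat\theta_k$ from separate regressions in each cluster, with $\hat\theta_k=0$ if the design is singular.

With $e_1$ the first unit vector, define
$$
\omega_k^2=\operatorname{Var}\Bigl(e_1'\Sigma_k^{-1}m^{-1/2}\sum_{i=1}^m\tilde X_{i,k}U_{i,k}\Bigr),\qquad
s_n^2=\sum_{D_k=1}\frac{\omega_k^2}{mq_1^2}+\sum_{D_k=0}\frac{\omega_k^2}{mq_0^2}.
$$
Call a sequence of models *regular* if $q^{-1}\sum_k\omega_k^2$ is bounded away from zero. In that case $s_n\asymp n^{-1/2}$. The usual first-order theory predicts
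$$
P(\text{reject})-\Phi(\beta/s_n-z_\alpha)\to0, \tag{2.2}
$$
which includes both correct size and power against effects of order $n^{-1/2}$.

**Proposition 2.2.** *If $q=o(m)$, the least squares placebo test satisfies (2.2) along every regular sequence in $\mathcal P$.*

The condition cannot be weakened for this test, even if the fields are bounded, one-dependent, and fixed.

**Example 2.3 (A neighbor's covariate in the error).** Let $d=1$, let the $X_{i,k}$ be independent fair signs, and set
$$
Y_{i,k}=U_{i,k}=(1-2D_k)X_{i,k}X_{i+1,k}.
$$
Then $\beta=0$, $U_{i,k}$ is independent of $X_{i,k}$, $\Sigma_k=I$, and $\omega_k=1$. Given a nonsingular design, $\hat\theta_k$ has mean $1/m$ in treated clusters and $-1/m$ in untreated clusters. This is a version of the streak selection bias of Miller and Sanjurjo (2018). Appendix B shows that if $q/m\to\kappa\in[0,\infty]$, then
$$
P(\text{reject})\to\Phi\bigl(2\sqrt{\lambda(1-\lambda)\kappa}-z_\alpha\bigr). \tag{2.3}
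$$
For $q\asymp m^{3/2}$, the test therefore rejects a true hypothesis with probability tending to one. □

*Remark.* The condition $q=o(m^2)$ in Hagemann's Example 4.2 comes from bounding the mean squared error of the sample version of $\Sigma_k$ by a multiple of $m^{-2}$. The correct order is $m^{-1}$. His general Theorem 3.3, which assumes negligible remainders, is not affected.

## 3. Lower bounds for arbitrary tests

Example 2.3 leaves open whether a better estimator or a different test would work. This section gives two bounds that apply to every procedure.

I use three subclasses of $\mathcal P$.

- In $\mathcal P^{\mathrm{iid}}$, $\xi_{s,k}$ is a function of $\varepsilon_{s,k}$ alone, so units are iid within each cluster.
- In $\mathcal P^{(K)}$, each cluster can be partitioned into mutually independent groups of at most $K$ units. The partition is not observed.
- In $\mathcal P_a$, where $a\ge1$, the cluster size is $m=\ell^d$, the coordinates are a known enumeration of $\{1,\dots,\ell\}^d$, and $\delta_k(s)\le M(1+|s|)^{-ad}$.

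The first result concerns unknown positions.

**Theorem 3.1.** *Fix $K\ge3$. There are $c>0$ and $M_0$, depending only on $K$, with the following property. If $M\ge M_0$ and $q=o(m^{K-1})$, every sequence of tests $\varphi_n$ satisfies*
$$
\inf_{P\in\mathcal P^{\mathrm{iid}}:\ \beta\ge c/m}\mathrm E_P\varphi_n\ \le\ \sup_{P\in\mathcal P^{(K)}:\ \beta=0}\mathrm E_P\varphi_n+o(1).
$$

If $q/m\to\infty$, the effects on the left are larger than the standard error $s_n$ by a diverging factor. They also occur in data without any within-cluster dependence, where least squares is conditionally unbiased. The loss of power is entirely the cost of guarding against unobserved groups. The choice $K=3$ covers the whole range between $m$ and $m^2$.

With known positions, the bound depends on the decay of dependence. It involves no approximation and no restriction on $q$.

**Theorem 3.2.** *Fix $a\ge1$. There are $c=c(d)>0$ and $M_0=M_0(a,d,p)$ such that the following holds for $M\ge M_0$ and all $q_1,q_0,\ell\ge1$. Some model in $\mathcal P_a$ with $\beta=0$ generates exactly the same distribution of the data as a mixture of models in $\mathcal P^{\mathrm{iid}}$ that share one effect $\beta\ge cm^{-a}$. Consequently, every test $\varphi$ satisfies*
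$$
\inf_{P\in\mathcal P^{\mathrm{iid}}:\ \beta\ge cm^{-a}}\mathrm E_P\varphi\ \le\ \sup_{P\in\mathcal P_a:\ \beta=0}\mathrm E_P\varphi .
$$

*Remarks.* (i) The models used for both theorems have bounded data and form regular sequences. They change with $m$, so the theorems concern uniform validity and power.

(ii) Cluster-specific slopes are essential to the constructions, as is the fact that (2.1) conditions only on a unit's own covariates. The bounds do not apply if one also assumes common slopes or strict exogeneity. □

## 4. Attaining the bounds

This section shows that the placebo test reaches the boundary implied by Theorem 3.2 once the cluster-level estimates are changed.

Fix an integer $J\ge2a$, let $\ell_0=\lfloor\ell/(J+1)\rfloor$, and choose an integer gap $1\le g\le\ell_0/2$. Cut $J+1$ slabs from the cube,
$$
B_j=\{s\in\{1,\dots,\ell\}^d:\ j\ell_0<s_1\le(j+1)\ell_0-g\},\qquad 0\le j\le J .
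$$
For a symmetric matrix $S$, let $H(S)$ be obtained by replacing each eigenvalue $x$ by $1/\max\{x,1/(2M)\}$. The following steps are carried out in each cluster, with units indexed by their coordinates.

**Algorithm 4.1 (Split-sample estimate).**

(i) Compute $\hat H=H\bigl(|B_0|^{-1}\sum_{s\in B_0}\tilde X_s\tilde X_s'\bigr)$ and set $\hat\gamma_0=0$.

(ii) For $j=1,\dots,J$, compute
$$
\hat\gamma_j=\hat\gamma_{j-1}+\hat H\,|B_j|^{-1}\sum_{s\in B_j}\tilde X_s(Y_s-\tilde X_s'\hat\gamma_{j-1}).
$$

(iii) Repeat (i) and (ii) for all $J+1$ cyclic relabelings of the slabs. Let $\tilde\theta_k$ be the average of the resulting intercepts $e_1'\hat\gamma_J$.

Using fresh data for each correction is an idea from higher-order bias reduction (Robins, Li, Tchetgen Tchetgen, and van der Vaart, 2008; Bonhomme et al., 2024). What matters here is that the dependence left between slabs has the order found in Theorem 3.2.

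**Theorem 4.2.** *Suppose $p\ge6J$, $g/\ell\to0$, and $ng^{-2ad}\to0$. Then the placebo test based on $\tilde\theta_1,\dots,\tilde\theta_q$ satisfies (2.2) along every regular sequence in $\mathcal P_a$. Such a choice of $g$ exists whenever $q=o(m^{2a-1})$.*

For a class $\mathcal C$, let $\beta^*(\mathcal C)$ be the infimum of all $b>0$ for which some test has level $\alpha$ on $\mathcal C\cap\{\beta=0\}$ and power at least $1-\alpha$ on $\mathcal C\cap\{\beta\ge b\}$.

**Corollary 4.3.** *Let $M$ be sufficiently large.*

*(i) A test that satisfies (2.2) along every regular sequence in $\mathcal P$ exists if and only if $q=o(m)$. Moreover,*
$$\beta^*(\mathcal P)\asymp n^{-1/2}+m^{-1}.$$
*The same order holds for $\beta^*(\mathcal P^{(K)})$ if $K\ge3$ and $q=o(m^{K-1})$.*

*(ii) Suppose $p\ge6\lceil2a\rceil$. A test that satisfies (2.2) along every regular sequence in $\mathcal P_a$ exists if and only if $q=o(m^{2a-1})$. Moreover,*
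$$\beta^*(\mathcal P_a)\asymp n^{-1/2}+m^{-a}.$$

*Whenever a test satisfying (2.2) exists in (i) or (ii), it can be taken to be a placebo test.*

In the setting of (ii), the full range $q=o(m^2)$ is thus available exactly when $a\ge3/2$.

## 5. Conclusion

In the regression (2.1) with summable dependence, the least squares placebo test already uses as many clusters as any test can while keeping its usual size and local power. Going further requires more information about the dependence. Knowing that it is confined to small groups is not enough, whereas known positions together with polynomial decay extend the range to $q=o(m^{2a-1})$. I have not determined the smallest detectable effect for unobserved groups of size $K$ outside the range $q=o(m^{K-1})$.

## Appendix A. Technical results

I use two published results. The first is Proposition 1 of El Machkouri, Volný, and Wu (2013). For a scalar field $\zeta_s$ of the form in Section 2 with finite $r$-th moment, $r\ge2$, and finitely many real weights $c_s$,
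$$
\Bigl\|\sum_sc_s(\zeta_s-\mathrm E\zeta_s)\Bigr\|_r\le\Bigl(2r\sum_sc_s^2\Bigr)^{1/2}\sum_s\|\zeta_s-\zeta_s^*\|_r. \tag{A.1}
$$
Suppress the cluster index. By Hölder's inequality, each entry $\zeta_s$ of $\tilde X_s\tilde X_s'$ or $\tilde X_sU_s$ satisfies $\|\zeta_s-\zeta_s^*\|_{p/2}\lesssim\delta(s)$. Let $\hat\Sigma_B$ and $\hat u_B$ be the averages of these two quantities over a set $B$ of units. Then
$$
\|\hat\Sigma_B-\Sigma\|_{p/2}+\|\hat u_B\|_{p/2}\lesssim|B|^{-1/2}. \tag{A.2}
$$
I drop the subscript $B$ when it is the entire cluster.

The second is Theorem 4.1 of Janssen (2005), restated as Theorem A.5 in Hagemann (2018). Let $q_1/q\to\lambda\in(0,1)$, and let $x_1,\dots,x_q$ be any random array with
$$
\max_k(x_k-\bar x)^2\Big/\sum_k(x_k-\bar x)^2\to0\quad\text{in probability.} \tag{A.3}
$$
Then the permutation distribution of $T/\hat S$ converges weakly to $\mathrm N(0,1)$ in probability. This gives the following extension of Hagemann's Theorem 3.3 to drifting effects.

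**Lemma A.1.** *Suppose cluster-level estimates satisfy $\sqrt m(\hat\theta_k-t_n-b_nD_k)=Z_k+R_k$ for real sequences $t_n,b_n$. Let the $Z_k$ be independent and centered, with uniformly bounded $r$-th moments for some $r>2$ and average variance bounded away from zero. Let $\sum_k|R_k|=o_P(\sqrt q)$. Then, with $v^2=\operatorname{Var}T(Z_1,\dots,Z_q)$, the placebo test has*
$$
P(\mathrm{reject})-\Phi(\sqrt m\,b_n/v-z_\alpha)\to0 .
$$

The next lemma is the main step toward Theorem 3.1. Let $G$ have the $\mathrm N(0,c/m)$ distribution conditioned on $|G|\le1/2$, and put $\mu=\mathrm EG^2$. For fixed $c$ and large $m$, $c/(2m)\le\mu\le c/m$. Let $P_{\rm het}$ be the law of $m$ pairs of signs $(x_i,w_i)$ when, given $G$, all $2m$ signs are iid with mean $G$. Let $P_\mu$ be the law of one pair, which has mass $(1+\mu xw)/4$ at $(x,w)$.

**Lemma A.2.** *Fix $K\ge2$ and $\epsilon\in(0,1)$. There is a $c>0$ such that, for all large $m$, some law $\mathsf Q$ of $K$ pairs has the following properties.*

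*(i) Each pair has law $P_\mu$, and $\mathsf Q\ge(1-\epsilon)P_\mu^{\otimes K}$.*

*(ii) Draw $\lfloor m/K\rfloor$ independent groups from $\mathsf Q$, add independent draws from $P_\mu$ to reach $m$ pairs, and list the pairs in uniformly random order. The resulting law $P_{\rm dep}$ satisfies*
$$
\chi^2(P_{\rm dep},P_{\rm het}):=\int\Bigl(\frac{dP_{\rm dep}}{dP_{\rm het}}-1\Bigr)^2dP_{\rm het}\lesssim m^{1-K}.
$$

Such groups can be placed inside a stationary field.

**Lemma A.3.** *Suppose $\mathsf Q$ satisfies Lemma A.2(i) with $\epsilon=1/(K^2-K+1)$. There is a stationary field on $\mathbb Z$ whose restriction to $S=\{2,4,\dots,2^K\}$ has law $\mathsf Q$ and whose value at each site depends only on iid inputs within distance $2^{K+1}$.*

The last lemma describes Algorithm 4.1.

**Lemma A.4.** *If $p\ge6J$, then uniformly over $\mathcal P_a$ and $k$, with $\theta_k=e_1'\gamma_k$,*
$$
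|\mathrm E\tilde\theta_k-\theta_k|\lesssim g^{-ad},\qquad
\sqrt m\,\bigl\|\tilde\theta_k-\theta_k-e_1'\Sigma_k^{-1}\hat u\bigr\|_3\lesssim m^{-1/2}+(g/\ell)^{1/2}.
$$

## Appendix B. Proofs

*Proof of Lemma A.1.* Put $W_k=Z_k+R_k$ and $\tau=\sqrt m\,b_n$. The test is invariant to location and scale, so it can be applied to $x_k=\tau D_k+W_k$. The assumptions give $qv^2\asymp1$, $\sum_kR_k^2=o_P(q)$, and $\max_kW_k^2=o_P(q)$. In each arm, the mean of the $W_k$ is $o_P(1)$ and $\sum(W_k^2-\mathrm EZ_k^2)=o_P(q)$. Since $\hat S$ does not depend on $\tau$, it follows that $\hat S/v\to1$ in probability. Lyapunov's theorem shows that $T(W)/v$ is asymptotically standard normal.

Splitting the total sum of squares into its parts within and between arms gives $\sum_k(x_k-\bar x)^2\gtrsim q(1+\tau^2)$ with probability tending to one. Also, $\max_k(x_k-\bar x)^2\lesssim\tau^2+o_P(q)$. Hence (A.3) holds and the permutation quantile converges in probability to $z_\alpha$. The test therefore rejects if and only if $T(W)/v+\tau/v>z_\alpha+o_P(1)$. Pólya's theorem completes the proof. □

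*Proof of Proposition 2.2.* Let $Z_k=\sqrt m\,e_1'\Sigma_k^{-1}\hat u$, which is bounded in $L_{p/2}$ by (A.2). With probability $1-O(q/m)$, $|\hat\Sigma-\Sigma|\le1/(2M)$ in every cluster. On that event the remainder satisfies
$$
|R_k|=\sqrt m\,|e_1'(\hat\Sigma^{-1}-\Sigma^{-1})\hat u|\lesssim\sqrt m\,|\hat\Sigma-\Sigma|\,|\hat u|.
$$
The right-hand side has mean $O(m^{-1/2})$. Thus $\sum_k|R_k|=O_P(q/\sqrt m)=o_P(\sqrt q)$, and Lemma A.1 applies. □

*Proof of (2.3).* Consider a treated cluster and condition on $S=\sum_{i\le m}X_i$, with $|S|<m$. The intercept $\hat\theta$ is the average of the two sample means of $Y$ in the groups $X_i=1$ and $X_i=-1$. For $i<m$,
$$
\mathrm E(X_{i+1}\mid S,\,X_i=\pm1)=(S\mp1)/(m-1),
$$
while $X_{m+1}$ has conditional mean zero. The two group means therefore have conditional expectations $-(S-1)/m$ and $(S+1)/m$. It follows that $\mathrm E\hat\theta=b:=(1-2^{1-m})/m$. In untreated clusters the sign is reversed.

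We always have $|\hat\theta|\le1$, and $\hat\theta=(\bar U-\bar X\,\overline{XU})/(1-\bar X^2)$ for nonsingular designs. Because $P(|\bar X|>1/2)\le2e^{-m/8}$, (A.1) gives $\|\hat\theta-\bar U\|_3\lesssim1/m$. The $U_i$ are iid fair signs. Hence $Z_k=\sqrt m(\hat\theta_k-\mathrm E\hat\theta_k)$ is bounded in $L_3$ and its variance tends to one. Apply Lemma A.1 with $t_n=-b$, $b_n=2b$, and $R_k=0$, noting that $qv^2\to1/\{\lambda(1-\lambda)\}$. □

*Proof of Lemma A.2.* In this proof, $C$ denotes constants that depend only on $K$. The constant $c$ is chosen small, and then $m\ge\max\{1/c,2K\}$. For a law of $m$ pairs, define the polynomial
$$
\Gamma(f)=\mathrm E\prod_{i=1}^m(1+f_1x_i+f_2w_i+f_3x_iw_i),\qquad f\in\mathbb C^3 .
$$
It is unchanged when the pairs are reordered.

*Step 1: reduction to $\Gamma$.* For a triple $\nu$ of nonnegative integers with sum $j\le m$, a character of type $\nu$ is a product of $x_i$ over $\nu_1$ units, $w_i$ over $\nu_2$ other units, and $x_iw_i$ over $\nu_3$ further units. With $\nu!=\nu_1!\nu_2!\nu_3!$, the number of such characters is
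$$
N_m(\nu)=\frac{m!}{\nu!\,(m-j)!}\ge\frac{(m/e)^j}{\nu!}.
$$
The characters form an orthonormal basis under the uniform law. Under an exchangeable law, each character of type $\nu$ has mean $\Gamma_\nu/N_m(\nu)$, where $\Gamma_\nu$ is the coefficient of $f^\nu$.

The density of $P_{\rm het}$ relative to the uniform law is $\mathrm E\prod_i(1+Gx_i)(1+Gw_i)$. Average the product over $G$ and $-G$ and use the inequality between arithmetic and geometric means. This bounds the density below by $\mathrm E(1-G^2)^m\ge1-c\ge1/2$. Parseval's identity now gives
$$
\chi^2(P_{\rm dep},P_{\rm het})\le2\sum_\nu\frac{(\Gamma_{{\rm dep},\nu}-\Gamma_{{\rm het},\nu})^2}{N_m(\nu)}\le2\,\mathrm E|\Gamma_{\rm dep}(\mathsf f)-\Gamma_{\rm het}(\mathsf f)|^2. \tag{B.1}
$$
Here $\mathsf f$ has density proportional to $\exp(-m|f|^2/e)$ on $\mathbb C^3$. The last inequality holds because the monomials $\mathsf f^\nu$ are orthogonal with $\mathrm E|\mathsf f^\nu|^2=\nu!(e/m)^j$.

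*Step 2: the logarithm of $\Gamma_{\rm het}$.* We have $\Gamma_{\rm het}(f)=\mathrm E\{1+G(f_1+f_2)+G^2f_3\}^m$. Symmetric truncation can only decrease $\mathrm E\cosh(tG)$, so for every $f$,
$$
|\Gamma_{\rm het}(f)|\le\mathrm E\exp(\sqrt3\,m|G||f|)\le2\exp(3cm|f|^2/2). \tag{B.2}
$$

I claim that $\Gamma_{\rm het}$ has no zero in $|f|\le1/10$. For such $f$, the function $h(z)=\log\{1+z(f_1+f_2)+z^2f_3\}$ is analytic on $|z|\le1$, where $|h'|\le1$ and $|h''|\le1$. Moreover, $\Gamma_{\rm het}(f)$ is a positive multiple of
$$
I=\int_{-1/2}^{1/2}e^{mF(z)}dz,\qquad F(z)=h(z)-\frac{z^2}{2c}.
$$
The contraction $z\mapsto ch'(z)$ has a fixed point $z_0$ with $|z_0|\le c$. Then $F'(z_0)=0$, so for $|z_0+t|\le1$,
$$
F(z_0+t)=F(z_0)-\frac{t^2}{2c}+r(t),\qquad|r(t)|\le|t|^2/2 .
$$
Move the path of integration to $z_0+[-1/2,1/2]$, joined to the original endpoints by two segments of length at most $c$. On these segments $t$ is within $c$ of $\pm1/2$, so $\operatorname{Re}\{F-F(z_0)\}\le-1/(20c)$ for small $c$. With $\sigma^2=c/m$,
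$$
\Bigl|e^{-mF(z_0)}I-\int_{-1/2}^{1/2}e^{-t^2/(2\sigma^2)}dt\Bigr|\le\sqrt{2\pi}\,\sigma\{(1-c)^{-1/2}-1\}+2ce^{-1/(20\sigma^2)}\le Cc\sigma .
$$
The real integral is at least $\sigma$, which proves the claim for small $c$.

Thus $\Lambda=\log\Gamma_{\rm het}$ is analytic on the ball $|f|\le1/10$, with $\Lambda(0)=0$ and real Taylor coefficients. By (B.2), $\operatorname{Re}\Lambda\le cm$ there. The Borel–Carathéodory inequality, applied on complex lines through the origin, gives $|\Lambda|\le2cm$ on $|f|\le1/20$. The linear part of $\Lambda$ is $m\mu f_3$.

*Step 3: construction of $\mathsf Q$.* Write $m=NK+r_0$ with $0\le r_0<K$. Define
$$
\Psi(f)=\{\Lambda(f)-r_0\log(1+\mu f_3)\}/N ,
$$
and let $Q$ be the Taylor polynomial of $e^\Psi$ of total degree $K$. On $|f|\le1/20$ we have $|e^\Psi-1|\le Cc$. By Cauchy's estimates, the coefficients $Q_\nu$ with $\nu\ne0$ are bounded by $Cc$, and
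$$
|Q(f)-e^{\Psi(f)}|\le Cc|f|^{K+1}\qquad\text{for }|f|\le1/40. \tag{B.3}
$$
The constant term of $Q$ is one and its linear part is $K\mu f_3$.

Define the density of $\mathsf Q$, relative to the uniform law on $K$ pairs, by giving each character of type $\nu$ the coefficient $Q_\nu/N_K(\nu)$. This function has mean one and is uniformly within $Cc$ of one, so it is a density for small $c$. Its generating polynomial is $Q$. The linear part of $Q$ shows that every pair has law $P_\mu$. The density of $P_\mu^{\otimes K}$ is also within $Cc$ of one, so (i) holds for small $c$.

*Step 4: comparison.* By construction, $\Gamma_{\rm dep}=Q^N(1+\mu f_3)^{r_0}$. For every $f$,
$$
|Q(f)|\le1+K\mu|f|+Cc(|f|^2+|f|^K)\le\exp(K\mu|f|+Cc^{2/K}|f|^2).
$$
Together with $m\mu\le c$ and (B.2), this shows for small $c$ that both $|\Gamma_{\rm dep}|$ and $|\Gamma_{\rm het}|$ are at most $2\exp(m|f|^2/12)$ everywhere.

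On $|f|\le1/40$, we have $\Gamma_{\rm het}=(e^\Psi)^N(1+\mu f_3)^{r_0}$ and $|e^\Psi|\ge1/2$. The inequality $|u^N-v^N|\le N|u-v|\max\{|u|,|v|\}^{N-1}$ and (B.3) give
$$
|\Gamma_{\rm dep}(f)-\Gamma_{\rm het}(f)|\le Cm|f|^{K+1}\exp(m|f|^2/12).
$$
For $|f|>1/40$, the same bound follows from the triangle inequality. Insert it in (B.1) and change variables to $\sqrt m\,f$. The integral is finite because $1/6<1/e$, and the result is at most $Cm^2m^{-(K+1)}$. □

*Proof of Lemma A.3.* The measure $\mathsf R=\{\mathsf Q-(1-\epsilon)P_\mu^{\otimes K}\}/\epsilon$ is a probability law with marginals $P_\mu$. Let the input at $s$ consist of three independent parts: a uniform variable $V_s$, a draw from $\mathsf R$, and a draw from $P_\mu$.

Call $s$ active if $V_s<V_{s+h}$ for every nonzero $h\in S-S$. The nonzero differences of elements of $S$ are all distinct, so this event has probability $\epsilon$. The sets $s+S$ with $s$ active are disjoint. Fill each of them with the $\mathsf R$ draw at $s$, and give every remaining site its own $P_\mu$ draw. The resulting field is stationary and has the stated range.

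Condition on all the $V_s$. If $0$ is active, the values on $S$ have law $\mathsf R$. Otherwise they come from distinct independent draws, because a translate $s+S$ with $s\ne0$ meets $S$ at most once. Their unconditional law is $\epsilon\mathsf R+(1-\epsilon)P_\mu^{\otimes K}=\mathsf Q$. □

*Proof of Theorem 3.1.* Here and in the next proof, one covariate suffices, because further covariates can be independent fair signs with zero coefficients. A field on $\mathbb Z$ extends to $\mathbb Z^d$ by using independent copies on parallel lines.

Apply Lemma A.2 with the $\epsilon$ of Lemma A.3, and turn each pair into an observation by $X=x$ and $Y=xw$. Under $P_\mu$, we have $\mathrm E(Y\mid X)=\mu$ and $\Sigma=I$. Under $P_{\rm het}$ and given $G$, the units are iid, $\mathrm E(Y\mid X)=GX$, and the eigenvalues of $\Sigma$ are at least $1/2$. The intercept is $\mu$ in the first case and zero in the second.

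Let every treated cluster consist of iid draws from $P_\mu$, so that $\omega_k^2=1-\mu^2$ there. Consider two specifications of the untreated clusters.

In the first, they are independent draws from $P_{\rm het}$. Given the $G_k$, this is a model in $\mathcal P^{\rm iid}$ with $\theta_0=0$ and $\beta=\mu\ge c/(2m)$.

In the second, they are independent draws from $P_{\rm dep}$. To realize these, observe the field of Lemma A.3 on widely separated translates of $S$ and at fewer than $K$ isolated sites, listed in random order. The data are bounded and the range of the field depends only on $K$, so Assumption 2.1 holds for $M\ge M_0(K)$. Given the orders, this is a model in $\mathcal P^{(K)}$ with $\theta_0=\mu$ and $\beta=0$.

The $\chi^2$ divergence of the second mixture from the first is at most $\{1+O(m^{1-K})\}^{q_0}-1\to0$. The two average rejection probabilities therefore differ by $o(1)$, uniformly over tests. This proves the theorem with $c/2$ in place of $c$. □

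*Proof of Theorem 3.2.* Let $\rho=2^{-d-2}m^{-a}$ and $\mathcal H=\{h\in\mathbb Z^d:\max_j|h_j|<\ell\}$, so that $\rho|\mathcal H|\le1/4$. Consider the even functions $b$ supported on $\mathcal H$ with $\sup|b|\le2\rho$. The map
$$
b\mapsto(\rho-b*b/2)1_{\mathcal H}
$$
sends this set into itself and has Lipschitz constant at most $1/2$ in the supremum norm. Its fixed point satisfies $2b+b*b=2\rho$ on $\mathcal H$.

Let the input at $s$ consist of independent standard normals $\zeta_s,\zeta_s'$ and an independent uniform variable $V_s$. Define
$$
W_s=\zeta_s+\sum_hb(h)\zeta_{s-h},\qquad A_s=\frac{W_s+\zeta_s'}{\sqrt2},\qquad A_s'=\frac{W_s-\zeta_s'}{\sqrt2}.
$$
For $s,t$ in the cube, $\operatorname{Cov}(W_s,W_t)=1\{s=t\}+2\rho$. Comparing covariances shows that, jointly over the cube,
$$
(A_s,A_s')_s\ \overset{d}{=}\ (G+N_s,\,G+N_s')_s, \tag{B.4}
$$
where $G\sim\mathrm N(0,\rho)$ and the $N_s,N_s'$ are standard normal, all independent.

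Put $w(x)=1/x-\log2$. On $[1,2]$, this function integrates to zero and $|w|<1/3$. Let $X_s$ be the $V_s$-quantile of the density $1+\sin(A_s)w(x)$ on $[1,2]$, and let $Y_s=X_s\sin A_s'$. This density always lies in $[2/3,4/3]$, so Assumption 2.1(ii) holds in all of the following models for large $M$.

With the right side of (B.4), and given $G$, the units are iid and $X_s$ is independent of $A_s'$. Hence $\mathrm E(Y_s\mid X_s,G)=X_s\,\mathrm E(\sin A_s'\mid G)$, and the intercept is zero.

With the left side, $X_s$ is uniform because $\mathrm E\sin A_s=0$. Moreover, $\mathrm E(\sin A_s'\mid X_s=x)=\mu w(x)$, where now
$$
\mu=\mathrm E\sin A_s\sin A_s'=\frac{1-e^{-2\rho}}{2e}\in[\rho/4,\rho].
$$
Hence $\mathrm E(Y_s\mid X_s)=\mu-\mu(\log2)X_s$, and the intercept is $\mu$.

For fixed $V_s$, the quantile $X_s$ is a $1/2$-Lipschitz function of $A_s$. Thus $(X_s,U_s)$ is bounded and Lipschitz in $(A_s,A_s')$. It follows that $\delta(0)\lesssim1$ and $\delta(s)\lesssim\rho1\{s\in\mathcal H\}$ for $s\ne0$. Since $\rho|\mathcal H|\le1/4$ and $(1+|s|)^{ad}\lesssim m^a$ on $\mathcal H$, this field meets the conditions of $\mathcal P_a$ for large $M$.

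Let the treated clusters consist of iid copies of one observation from this field. If the untreated clusters are generated with the left side of (B.4), then $\beta=0$. If they are generated with the right side and independent $G_k$, then, given the $G_k$, the model is in $\mathcal P^{\rm iid}$ and has $\beta=\mu\ge2^{-d-4}m^{-a}$. By (B.4), the data have the same distribution in both cases.

Finally, in treated clusters $\operatorname{Var}(Y\mid X)\ge\frac23\mathrm E\sin^2A_s'-\mu^2/9\ge1/4$. Therefore $\omega_k^2\ge e_1'\Sigma_k^{-1}e_1/4\ge1/4$ there, and all these models are regular. □

*Proof of Lemma A.4.* The map $H$ is bounded and $H(\Sigma)=\Sigma^{-1}$. It is also Lipschitz, because a Lipschitz function applied to the eigenvalues of a symmetric matrix is Lipschitz in the matrix Euclidean norm.

Fix one labeling of the slabs and put $L_j=I-\hat H\hat\Sigma_{B_j}$. Solving the recursion gives
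$$
\hat\gamma_J-\gamma=-L_J\cdots L_1\gamma+\sum_{j=1}^JL_J\cdots L_{j+1}\hat H\hat u_{B_j}. \tag{B.5}
$$
Each slab has order $m$ elements. By (A.2), the $3J$-th moment norms of $L_j$, $\hat u_{B_j}$, and $\hat H-\Sigma^{-1}$ are $O(m^{-1/2})$. Since $J\ge2$, Hölder's inequality yields
$$
\|\hat\gamma_J-\gamma-\Sigma^{-1}\hat u_{B_J}\|_3\lesssim1/m .
$$
Averaging over the cyclic labelings replaces $\hat u_{B_J}$ by $\hat u_B$, where $B=\bigcup_jB_j$. By (A.1),
$$
m\|\hat u_B-\hat u\|_3^2\lesssim m/|B|-1\lesssim g/\ell .
$$
This proves the second bound.

For the first bound, let $\nabla_iF$ be the change in a function $F$ of the inputs when input $i$ is replaced by an independent copy. Enumerate the inputs. The $i$-th martingale difference of $F$ is a conditional expectation of $\nabla_iF$, so
$$
|\operatorname{Cov}(F,F')|\le\sum_i\|\nabla_iF\|_2\|\nabla_iF'\|_2. \tag{B.6}
$$

Each entry of (B.5) is a linear combination, with bounded coefficients, of a bounded number of products $F_0F_1\cdots F_J$. Here $F_0$ is a monomial in the entries of $\hat H$. For $j\ge1$, $F_j$ is either one or an entry of $\hat\Sigma_{B_j}$ or $\hat u_{B_j}$. All factors satisfy
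$$
\|F_j\|_{2J}\lesssim1,\qquad\|\nabla_iF_j\|_{2J}\lesssim d_j(i):=|B_j|^{-1}\sum_{s\in B_j}\delta(s-i).
$$
Apply (B.6) to $\operatorname{Cov}(F_0\cdots F_{j-1},F_j)$ for $j=1,\dots,J$, and bound the change in each product by telescoping and Hölder's inequality. This gives
$$
\Bigl|\mathrm E\prod_jF_j-\prod_j\mathrm EF_j\Bigr|\lesssim\sum_{j<l}\sum_id_j(i)d_l(i).
$$
If $s$ and $t$ lie in different slabs, every $i$ is at distance at least $g/2$ from one of them. Hence
$$
\sum_i\delta(s-i)\delta(t-i)\le2M\sup_{|h|\ge g/2}\delta(h)\lesssim g^{-ad}.
$$
Up to $O(g^{-ad})$, the mean of (B.5) can therefore be computed as if the slabs were independent. It then equals $-\mathrm E(I-\hat H\Sigma)^J\gamma=O(m^{-J/2})$. The proof is complete because $m^{-J/2}\le m^{-a}\le g^{-ad}$. □

*Proof of Theorem 4.2.* Put $Z_k=\sqrt m(\tilde\theta_k-\mathrm E\tilde\theta_k)$ and $R_k=\sqrt m(\mathrm E\tilde\theta_k-\theta_k)$. By Lemma A.4, the $Z_k$ are bounded in $L_3$, $\max_k|\operatorname{Var}Z_k-\omega_k^2|\to0$, and $q^{-1/2}\sum_k|R_k|\lesssim\sqrt n\,g^{-ad}\to0$. Lemma A.1 applies with $v^2/(ms_n^2)\to1$ and gives (2.2). Finally,
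$$
ng^{-2ad}=(q/m^{2a-1})(\ell/g)^{2ad},
$$
so if $q=o(m^{2a-1})$ it suffices to let $g/\ell$ tend to zero slowly enough. □

*Proof of Corollary 4.3.* The conditions on $q$ are sufficient by Proposition 2.2 and by Theorem 4.2 with $J=\lceil2a\rceil$.

For necessity, take any test. The proof of Theorem 3.2 supplies a regular null sequence and a regular sequence of alternatives at which the rejection probability is no larger than under that null. Along the alternatives,
$$
\beta/s_n\gtrsim(q/m^{2a-1})^{1/2}.
$$
Property (2.2) can hold for both sequences only if the right-hand side tends to zero. For $\mathcal P$, use the construction with $a=d=1$ along one coordinate axis, which is available for every $m$.

Theorems 3.1 and 3.2 give the terms $m^{-1}$ and $m^{-a}$ in the lower bounds on $\beta^*$. For the term $n^{-1/2}$, take fair signs as covariates and independent standard normal errors. The Kullback–Leibler divergence between effects $\beta$ and zero is $q_1m\beta^2/2$, and Pinsker's inequality gives the bound.

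For the upper bounds, it suffices to have cluster-level estimates with variance $O(1/m)$ and bias $O(m^{-a})$, where $a=1$ in part (i). By Chebyshev's inequality, one can then reject when $T$ exceeds a large multiple of $n^{-1/2}+m^{-a}$. In part (ii), use Lemma A.4 with $g=\lfloor\ell_0/2\rfloor$. In part (i), use the first entry of $H(\hat\Sigma)m^{-1}\sum_i\tilde X_iY_i$. The error of this vector is
$$
\{H(\hat\Sigma)\hat\Sigma-I\}\gamma+H(\hat\Sigma)\hat u .
$$
The first term is bounded and vanishes outside an event of probability $O(1/m)$. By (A.2), the second has second moment $O(1/m)$ and mean $\mathrm E\{H(\hat\Sigma)-\Sigma^{-1}\}\hat u=O(1/m)$. □
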